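\documentclass[a4paper]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\Tth}{T_{\mathrm{th}}}
\newcommand{\lmin}{\lambda_{\min}}
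\newcommand{\Esc}{\mathsf{Escape}}

\title{A Short Proof that ByzantinePGD Escapes Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ByzantinePGD, the algorithm of Yin, Chen, Ramchandran and Bartlett for finding a second-order stationary point from adversarially corrupted gradients. We give a short, self-contained proof of their convergence theorem, with the same parameters and constants. The hard step in such theorems is to show that two runs started near a saddle point move apart. Existing proofs linearize at the saddle point, which leaves an error that depends on the unknown difference of the runs and must be bootstrapped. We instead rescale the difference so that its true dynamics is nonexpansive. The error in each step is then bounded in advance, and it suffices to add up the errors. We also account for the algorithm's last call to its escape routine, which the original iteration count omits. This changes the stated bound only in degenerate cases.
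\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed learning, a master machine minimizes a loss $F:\R^d\to\R$ using gradients reported by workers. If some workers are \emph{Byzantine}, meaning that they may report anything, then even robust aggregation recovers $\nabla F$ only up to an adversarial error of some size $\Delta$. When $F$ is non-convex, this error is enough to hold gradient descent at a saddle point.

Yin et al.~\cite{yin} showed that random perturbations defeat this attack. Their analysis follows the plan of Jin et al.~\cite{jin17}. Suppose that the Hessian $\mH$ at the current point has a very negative least eigenvalue, with unit eigenvector $\ve$. If two starting points differ by a large enough multiple of $\ve$, one of the two runs must escape. The starting points that do not escape therefore form a thin set, which a random perturbation is likely to miss.

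Most of the work lies in the claim about two runs. Up to oracle errors, their difference obeys $\vv_{t+1}=(\mI-\eta\mH_t)\vv_t$, where $\eta$ is the step size and $\mH_t$ is an averaged Hessian close to $\mH$. The usual approach replaces $\mH_t$ by $\mH$, and this causes two difficulties.
\begin{itemize}[leftmargin=5mm]
\item \textbf{The error depends on the unknown.} The remainder $(\mH_t-\mH)\vv_t$ is small only if $\vv_t$ is already under control. One has to guess a suitable bound and show that it reproduces itself.
\item \textbf{The oracle errors enter the same loop.} In~\cite{yin}, they are absorbed using a lower bound on $\vv_t$, which must be maintained in the same induction.
\end{itemize}

\subsection{Our Contributions}

We keep the two-run plan and remove both difficulties. Choose a number $a$ slightly larger than $\nm{\mI-\eta\mH}$, so that all the \emph{true} matrices $\mA_t=(\mI-\eta\mH_t)/a$ have norm at most $1$. The rescaled difference $\vz_t=\vv_t/a^t$ satisfies
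\[
\vz_{t+1}-\vz_0=\mA_t(\vz_t-\vz_0)+(\mA_t-\mI)\vz_0+\text{oracle error}.
\]
The first term is no longer than $\vz_t-\vz_0$. The second involves only the known vector $\vz_0$, and it is small because $\vz_0$ is a multiple of $\ve$. So the increments of $\nm{\vz_t-\vz_0}$ are bounded by a constant, and the sum telescopes. Together with one descent inequality and an elementary volume comparison, this proves the main theorem of~\cite{yin}.

\begin{theorem}[Informal; see Section~\ref{sec:convergence}]
Given gradients with adversarial error at most $\Delta$, ByzantinePGD stops after $\widetilde O(1/\Delta^2)$ iterations. With high probability its output $\tw$ has $\nm{\nabla F(\tw)}\le4\Delta$ and $\lmin(\nabla^2F(\tw))\ge-\widetilde O(\Delta^{2/5}d^{1/5})$.
\end{theorem}

The complete proof is in Appendix~\ref{apx:main}. It uses only calculus and linear algebra, and no lemma from the literature on saddle points.

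\paragraph*{Notation} We write $\nm{\cdot}$ for the Euclidean and operator norms, $\lmin$ for the least eigenvalue, and $\Ball_{\vw}(r)$ for the closed ball of radius $r$ about $\vw$. Logarithms are natural.

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Yin et al.~\cite{yin} & Jin et al.~\cite[Sec.~5]{jin21} & \textbf{This work}\\ \hline
Gradients & adversarial & exact & adversarial\\ \hline
Hessian error acts on & unknown $\vv_t$ & unknown $\vv_t$ & fixed $\ve$\\ \hline
Quantities tracked & two projections & leading term, remainder & one norm\\ \hline
Estimate closed by & simultaneous induction & strong induction & summation\\ \hline
Volume comparison & Gamma function & Gamma function & cylinder in a ball\\ \hline
\end{tabular}
\caption{Three proofs that a random perturbation is likely to escape.}
\label{tab:comparison}
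\end{table}

\paragraph*{Analyses of perturbed gradient descent} The stuck region and the comparison of two runs are due to Jin et al.~\cite{jin17}. The two proofs closest to ours are the following (see also Table~\ref{tab:comparison}).
\begin{itemize}[leftmargin=5mm]
\item Yin et al.~\cite[Lemma~2]{yin} project $\vv_t$ onto $\ve$ and onto $\ve^\perp$. They prove simultaneously that the first projection grows geometrically and that $\vv_t$ stays in a cone that widens with time.
\item Jin et al.~\cite{jin21} give the simplest earlier argument that we know. They write $\vv_t$ as $(\mI-\eta\mH)^t\vv_0$ plus a sum involving all earlier differences. They then prove by induction that this sum is at most half as long as the leading term.
\end{itemize}
Inductions of the second kind recur in later work, for example~\cite{lili,tao}. Our argument needs neither a decomposition of $\vv_t$ nor an a priori bound on it.

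\paragraph*{Inexact oracles and Byzantine-robust learning} Davis et al.~\cite{davis} extend the argument of~\cite{jin21} to sufficiently accurate inexact gradients. Second-order guarantees with Byzantine workers are also known for stochastic gradient descent~\cite{allen} and for a Newton-type method~\cite{ghosh}. These results concern other algorithms and do not imply the theorem considered here.

\paragraph*{Other ways to escape saddle points} One can also search explicitly for negative curvature~\cite{xu,zhang} or use a randomized trust-region method~\cite{dragomir}. Such approaches change the algorithm, whereas we change only the proof.

\paragraph*{Borrowed techniques} Adding up the local errors of a trial solution under a stable recursion is the classical way to analyze numerical integrators~\cite{hairer}. Hardt et al.~\cite{hardt} use a similar recursion to show that two gradient runs stay close. What we add is the choice of rescaling and trial solution that turns this device into a proof of separation. Lemma~\ref{lem:descent} is a form of the ``improve or localize'' principle~\cite{jin18}, and it does the work of Lemmas~1 and~4 of~\cite{yin}. Comparing a ball with a cylinder inside it is standard~\cite[Ch.~2]{blum}.

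\section{Problem Setup}\label{sec:setup}

We work in the optimization model of~\cite{yin}, writing $L,\rho>0$ for their $L_F,\rho_F$.

\begin{asm}\label{asm:smooth}
The function $F:\R^d\to\R$ is twice differentiable, $\nabla F$ is $L$-Lipschitz, $\nabla^2F$ is $\rho$-Lipschitz, and $F^*:=\inf F$ is finite.
\end{asm}

\begin{definition}[Inexact gradient oracle]
A $\Delta$-inexact gradient oracle answers each query $\vw$ with a vector $\vg$ such that $\nm{\vg-\nabla F(\vw)}\le\Delta$.
\end{definition}

The answers may depend on the whole past, including the perturbations already drawn. Each new perturbation is independent of the past. In the distributed setting, one query is one \emph{parallel iteration}: the master broadcasts $\vw$ and aggregates the replies. Aggregation rules that provide such an oracle are given in~\cite[Sec.~5]{yin} and play no role below.

\section{Byzantine Perturbed Gradient Descent}\label{sec:bpgd}

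In this section we recall the algorithm and state its guarantee.

\subsection{Algorithm}

ByzantinePGD~\cite[Algorithm~1]{yin} starts from $\vw=\vw_0$ and repeats the following \emph{pass}.
\begin{enumerate}
\item Query the oracle at $\vw$ to obtain $\vg$.
\item If $\nm{\vg}\le\epsilon$, put $\tw=\vw$ and call $\Esc(\tw)$. If the call fails, output $\tw$ and stop. Otherwise replace $(\vw,\vg)$ by the pair it returns.
\item Update $\vw\leftarrow\vw-\eta\vg$.
\end{enumerate}
The routine $\Esc(\tw)$ runs the following \emph{round} for each integer $1\le k\le Q$, and fails if no round returns.
\begin{enumerate}[label=(\alph*)]
\item Draw $\vx_0$ uniformly from $\Ball_{\tw}(r)$.
\item For each integer $0\le t\le\Tth$, query the oracle at $\vx_t$ to obtain $\vg_t$. If $\nm{\vx_t-\vx_0}\ge R$, return $(\vx_t,\vg_t)$. Otherwise put $\vx_{t+1}=\vx_t-\eta\vg_t$.
\end{enumerate}

We call a pass \emph{ordinary} if it does not call $\Esc$, and \emph{successful} if $\Esc$ returns a pair. We do not assume that $\Tth$ and $Q$ are integers. Put
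\[
T=\lfloor\Tth\rfloor,\qquad q=\max\{\lfloor Q\rfloor,0\},\qquad C=1+q(T+1).
\]
Every pass makes at most $C$ queries, and the last pass makes exactly $C$.

\subsection{Convergence Guarantees}\label{sec:convergence}

Let $G=F(\vw_0)-F^*$. We take $G>0$, so that $Q$ below is defined, and put $K=\frac{2GL}{3\Delta^2}$.

\begin{theorem}[ByzantinePGD; Theorem~3 of~\cite{yin}]\label{thm:main}
Let $F$ satisfy Assumption~\ref{asm:smooth}, let the oracle be $\Delta$-inexact with $0<\Delta\le1$, and let $\delta\in(0,1)$. Run ByzantinePGD with
\begin{gather*}
\eta=1/L,\qquad \epsilon=3\Delta,\qquad r=4\Delta^{3/5}d^{3/10}\rho^{-1/2},\qquad R=\Delta^{2/5}d^{1/5}\rho^{-1/2},\\
Q=2\log\frac{\rho G}{48L\delta(\Delta^{6/5}d^{3/5}+\Delta^{7/5}d^{7/10})},\\
\Tth=\frac{L}{384(\rho^{1/2}+L)(\Delta^{2/5}d^{1/5}+\Delta^{3/5}d^{3/10})}.
\end{gather*}
With probability at least $1-\delta$, its output $\tw$ satisfies
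\[
\nm{\nabla F(\tw)}\le4\Delta,\qquad
\lmin(\nabla^2F(\tw))\ge-1900(\rho^{1/2}+L)\Delta^{2/5}d^{1/5}\log\frac{10}{\Delta}.
\]
Every run stops within $\max\{KQ,\,K+C\}$ parallel iterations. In particular, it stops within $KQ$ iterations if $Q\ge2$ and $K\ge2(T+2)$. For every $Q\ge1$, at most $KQ$ iterations precede the last pass.
\end{theorem}

The proof is in Appendix~\ref{apx:main}. The statement differs from that of~\cite{yin} in one respect. There the iteration bound is $KQ$ without qualification, but the count behind it leaves out the last pass. Some correction is unavoidable. Take $F(\vw)=\frac12\nm{\vw}^2$ and $L=\rho=1$, and let $\vw_0\to0$ with $\delta$ proportional to $G$ so that $Q=2$. Then $KQ\to0$, although every run makes a query. Our proof gives the total $KQ$ for every run with at least one successful pass. The term $K+C$ is needed only when the run is plain gradient descent followed by one failed call.

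The proof also shows that the logarithmic factor $Q$ does not multiply the leading term; see~\eqref{eq:count}.

\begin{observation}
As $\Delta\to0$ with $L,\rho,d,G,\delta$ fixed, the number of parallel iterations is at most $(1+o(1))K$.
\end{observation}

\section{Conclusion}

We have shown that the bootstrapping in the analysis of ByzantinePGD can be replaced by a telescoping sum, at no cost in the guarantee. The argument also isolates what makes the stuck region thin. Near the saddle point, the gradient step must be $a$-Lipschitz, and its Jacobians must map one fixed vector $\ve$ close to $a\ve$. Subject to this, the Hessian may vary arbitrarily on $\ve^\perp$. Lemmas~\ref{lem:descent}--\ref{lem:volume} do not depend on the particular values of $r$, $R$ and $\Tth$, and they apply unchanged to exact gradients.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

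Throughout, $\eta=1/L$. A \emph{trajectory} is a sequence $\vx_0,\dots,\vx_n$ with $\vx_{t+1}=\vx_t-\eta\vg_t$ and $\nm{\vg_t-\nabla F(\vx_t)}\le\Delta$. We begin with the decrease of $F$ along a trajectory.

\begin{lemma}\label{lem:descent}
A trajectory with $n\ge1$ steps and length $\ell=\sum_{t<n}\nm{\vx_{t+1}-\vx_t}$ satisfies
\[
F(\vx_0)-F(\vx_n)\ge\ell\Big(\frac{\ell}{2\eta n}-\Delta\Big).
\]
\end{lemma}

\begin{proof}
Put $\vu_t=\vx_{t+1}-\vx_t$, so that $\vg_t=-L\vu_t$. By smoothness,
\[
F(\vx_{t+1})-F(\vx_t)\le\langle\vg_t,\vu_t\rangle+\Delta\nm{\vu_t}+\tfrac L2\nm{\vu_t}^2=\Delta\nm{\vu_t}-\tfrac L2\nm{\vu_t}^2.
\]
Sum over $t$ and use $\sum_t\nm{\vu_t}^2\ge\ell^2/n$.
\end{proof}

Taking $n=1$ shows that no step raises $F$ by more than $\eta\Delta^2/2$. It also shows that an ordinary pass, for which $\ell>3\eta\Delta$, lowers $F$ by at least $3\eta\Delta^2/2=G/K$.

We turn to the starting points from which a round can fail.

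\begin{definition}
The \emph{stuck region} $S$ at $\tw$ is the set of $\vx_0\in\Ball_{\tw}(r)$ from which some trajectory $\vx_0,\dots,\vx_T$ stays in $\Ball_{\tw}(R+r)$.
\end{definition}

The set $S$ is compact, being a projection of a compact set of trajectories. It does not depend on the oracle's strategy, and a round that starts outside $S$ returns whatever the oracle answers. The next lemma says that $S$ is thin.

\begin{lemma}\label{lem:width}
Suppose that $\lmin(\nabla^2F(\tw))=-\lambda<0$, with unit eigenvector $\ve$, and that $\eta T\rho(R+r)\le\frac14$. If $\vx_0,\vy_0\in S$ differ by a multiple of $\ve$, then
\[
\nm{\vy_0-\vx_0}\le h:=4\eta T\Delta+4(R+r)(1+\eta\lambda)^{-T}.
\]
\end{lemma}

Its proof is in Appendix~\ref{apx:width}. Thinness gives a bound on the probability of getting stuck.

\begin{lemma}\label{lem:volume}
Under the hypotheses of Lemma~\ref{lem:width}, a uniform point of $\Ball_{\tw}(r)$ lies in $S$ with probability at most $h\sqrt d/r$.
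\end{lemma}

\begin{proof}
Let $V_k$ be the volume of the $k$-dimensional ball of radius $r$, with $V_0=1$. Slicing along lines parallel to $\ve$ gives $\mathrm{Vol}(S)\le hV_{d-1}$. A cylinder of radius $r$ and height $2r/\sqrt d$ fits in a ball of radius $r\sqrt{1+1/d}$, so $(2r/\sqrt d)V_{d-1}\le(1+1/d)^{d/2}V_d\le2V_d$.
\end{proof}

It remains to insert the parameters. Put $s=\Delta^{1/5}d^{1/10}$ and $M=\sqrt\rho+L$. Then
\[
\Delta\le\Delta\sqrt d=s^5,\qquad R=\frac{s^2}{\sqrt\rho},\qquad r=\frac{4s^3}{\sqrt\rho},\qquad \tau:=\eta\Tth=\frac1{384Ms^2(1+s)}.
\]
Whenever $\Esc(\tw)$ is called, we have $\nm{\nabla F(\tw)}\le\epsilon+\Delta=4\Delta$. This proves the gradient bound. Call $\tw$ \emph{bad} if $\lmin(\nabla^2F(\tw))<-\gamma$, where $\gamma=1900Ms^2\log(10/\Delta)$.

If $T=0$, then $\gamma>L$: use $L<384Ms^2(1+s)$ when $s\le1$, and $L<M$ when $s>1$. So no point is bad. No round can return either, so the run makes at most $K+C$ queries. From now on let $T\ge1$. Then $s^2\le1/384$ and $\tau/2\le\eta T\le\tau$.

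\paragraph*{Probability of escape} Let $\tw$ be bad, so that $\gamma<\lambda\le L$. We have
\[
\eta T\rho(R+r)\le\tau\sqrt\rho\,s^2(1+4s)\le\frac1{96},\qquad
\eta T\lambda\ge\frac{\tau\gamma}2=\frac{1900\log(10/\Delta)}{768(1+s)}\ge2\log\frac{10}\Delta.
\]
Since $1+x\ge\exp(x/2)$ on $[0,1]$, the second bound gives $(1+\eta\lambda)^{-T}\le\Delta/10$. By Lemma~\ref{lem:volume},
\begin{equation}\label{eq:stuck}
\Pr(\vx_0\in S)\le\frac{4\Delta\sqrt d}{r}\Big(\tau+\frac{R+r}{10}\Big)\le\frac1{384}+\frac{s^4(1+4s)}{10}<\exp(-1).
\end{equation}

\paragraph*{Decrease in a successful pass} Such a pass moves from $\tw$ to $\vx_0$, follows a trajectory of $n\le T$ steps and length at least $R$, and then takes one more step. The perturbation raises $F$ by at most $4\Delta r+Lr^2/2$. Since $R/(2\tau)\ge192s^4>\Delta$, Lemma~\ref{lem:descent} shows that the trajectory lowers $F$ by at least $R^2/(2\tau)-\Delta R$. The last step raises $F$ by at most $\eta\Delta^2/2\le\tau\Delta^2\le\Delta R$. Now
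\[
\frac{R^2}{2\tau}=\frac{192M(s^6+s^7)}\rho,\qquad
2\Delta R+4\Delta r+\frac{Lr^2}2\le\frac{2s^7+16s^8}{\sqrt\rho}+\frac{8Ls^6}\rho\le\frac{8Ms^6}\rho.
\]
Hence every successful pass, whether or not $\tw$ is bad, lowers $F$ by at least
\[
D:=184M(s^6+s^7)/\rho.
\]
The definition of $Q$ gives
\begin{equation}\label{eq:Q}
\exp(Q/2)\ge\frac{3G}{\delta D},\qquad\text{so that $Q\ge2$ whenever $G\ge D$.}
\end{equation}

\paragraph*{Number of iterations} Every pass that does not stop the algorithm lowers $F$. So there are at most $K$ ordinary passes and $N\le G/D$ successful ones, and the run stops after at most $K+(N+1)C$ queries. If $N=0$, this is $K+C$. If $N\ge1$, then $Q\ge2$ by~\eqref{eq:Q}, and $C\le3Q\Tth$. Using $G=3\eta\Delta^2K/2$ and $9\tau\Delta^2\le s^8/\sqrt\rho\le s^2D$, we get
\begin{equation}\label{eq:count}
K+(N+1)C\le K+\frac{6Q\Tth G}{D}=K+\frac{9\tau\Delta^2}{D}KQ\le K(1+s^2Q)\le KQ.
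\end{equation}
This proves the bound $\max\{KQ,K+C\}$. The last two claims of the theorem follow, because $C\le Q(T+2)$ for $Q\ge1$ and the last pass makes exactly $C$ queries.

\paragraph*{Probability of a bad output} Suppose that the $j$-th call to $\Esc$ is made at a bad point $\tw$. The earlier calls succeeded, so $F(\tw)\le F(\vw_0)-(j-1)D$. By~\eqref{eq:stuck}, some point of $\Ball_{\tw}(r)$ lies outside $S$. A round started there, say with exact gradients, would give a successful pass, so $F(\tw)-D\ge F^*$. Hence $j\le G/D$. In particular $Q\ge2$ by~\eqref{eq:Q}, and so $q\ge Q/2$.

The call fails only if all $q$ of its rounds start in $S$. Given the history before the call, \eqref{eq:stuck} and~\eqref{eq:Q} bound the probability of this by $\exp(-q)\le\exp(-Q/2)\le\delta D/G$. Summing over the integers $1\le j\le G/D$, the output is bad with probability at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{apx:width}

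Take trajectories $\vx_0,\dots,\vx_T$ and $\vy_0,\dots,\vy_T$ in $\Ball_{\tw}(R+r)$. Put $\mH=\nabla^2F(\tw)$, $\beta=\rho(R+r)$, and
\[
\mH_t=\int_0^1\nabla^2F\big(\vx_t+\theta(\vy_t-\vx_t)\big)\,\mathrm d\theta .
\]
Then $\nabla F(\vy_t)-\nabla F(\vx_t)=\mH_t(\vy_t-\vx_t)$, and $\nm{\mH_t-\mH}\le\beta$ because the ball is convex. Define
\[
a=1+\eta(\lambda+\beta),\qquad \mA_t=\frac{\mI-\eta\mH_t}{a},\qquad \vz_t=\frac{\vy_t-\vx_t}{a^t}.
\]
Since $-(\lambda+\beta)\mI\preceq\mH_t\preceq L\mI$, we have $\nm{\mA_t}\le1$. Since $\mH\vz_0=-\lambda\vz_0$, we have
\[
\nm{(\mA_t-\mI)\vz_0}=\frac\eta a\nm{(\mH_t-\mH+\beta\mI)\vz_0}\le2\eta\beta\nm{\vz_0}.
\]
Subtracting the two updates gives $\vz_{t+1}=\mA_t\vz_t+\vxi_t$ with $\nm{\vxi_t}\le2\eta\Delta$. Therefore
\[
\nm{\vz_{t+1}-\vz_0}=\nm{\mA_t(\vz_t-\vz_0)+(\mA_t-\mI)\vz_0+\vxi_t}\le\nm{\vz_t-\vz_0}+2\eta\beta\nm{\vz_0}+2\eta\Delta .
\]
Summing over $t<T$ and using $\eta T\beta\le\frac14$ gives $\nm{\vz_T-\vz_0}\le\frac12\nm{\vz_0}+2\eta T\Delta$. Hence
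\[
\nm{\vz_0}\le4\eta T\Delta+2\nm{\vz_T}\le4\eta T\Delta+4(R+r)a^{-T}\le h,
\]
as claimed. \qed

\end{document}
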